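# Exact sampling from anti-monotone systems beyond the Ising critical point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander showed that monotone and anti-monotone Markov random fields are equivalent on bipartite graphs, and asked whether anti-monotone simulation is in general the harder of the two. We consider finite-valued systems with bounded pair interactions on finite-range lattices in dimension $d\ge2$, and measure difficulty by the range of interaction strengths in which exponential strong spatial mixing is guaranteed. In this sense the opposite is true. On every non-bipartite lattice, all systems with anti-monotone (submodular) interactions, in arbitrary external fields, mix exponentially up to a strength *strictly larger* than the critical coupling $\beta_c$ of the Ising ferromagnet. In this range a block version of coupling-from-the-past gives an exact sample on $n$ sites in $O(n\log n)$ expected updates. We also prove a rigidity theorem: a periodic pair system of strength at most $\beta_c$ is either the critical zero-field Ising model in disguise, or mixes exponentially together with all its small perturbations.

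Keywords: coupling-from-the-past, frustration, strong spatial mixing, Ising model, strict inequalities.

## 1. Introduction

The algorithm of PROPP and WILSON (1996) draws exact samples from monotone systems, and HÄGGSTRÖM and NELANDER (1998) adapted it to anti-monotone ones. For Markov random fields on bipartite graphs they found the two settings to be isomorphic. Their other simulations were more demanding, and their random-cluster experiments led them to ask whether anti-monotone simulation is harder as a general rule. They also noted that the comparison inequalities of the monotone theory had no anti-monotone counterparts. Later experiments confirm that single-site bounding algorithms stall early on frustrated systems (CHILDS *et al.* 1, PÉRON and BUDZYNSKI 2026).

On a lattice, the property that makes fast local sampling possible is strong spatial mixing; see DYER *et al.* (2004), and for exact sampling SPINKA (2020) and FENG *et al.* (2022). Sufficient conditions include those of DOBRUSHIN (1968), VAN DEN BERG and MAES (1994), WEITZ (2006) and LI and YANG (2026). DING *et al.* (2023) proved that the boundary influence in an Ising ferromagnet is largest in zero field, which gives mixing in all fields for $\beta<\beta_c$. Their inequality has been reproved by HO (2026) and extended to other ferromagnets by ABDELGHANI *et al.* (2026). For Ising couplings of both signs in *zero* field, NEWMAN (1994) obtained uniqueness below $\beta_c$, and DE SANTIS (2001) showed that frustration enlarges the uniqueness region strictly. The last result is the closest predecessor of ours. It rests on the zero-field random-cluster representation.

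A criterion that sees only the strengths of the interactions cannot pass $\beta_c$, because it would apply to the ferromagnet. We show that the zero-field ferromagnet is the only obstruction at $\beta_c$, whatever the finite set of values and the fields. The proof builds on the idea of Ding, Song and Sun of writing a field as a mixture of a pinning and a weaker field. In the spirit of AIZENMAN and GRIMMETT (1991), we then trade a local gain for a change of temperature.

Section 2 develops the comparison with the ferromagnet. It is applied to anti-monotone systems in Section 3 and to general systems in Section 4. Section 5 describes the sampling algorithm. First we give definitions, results and examples.

Let $G$ be a graph with degrees at most $\Delta$, and let $S\subset\mathbb R$ be finite. A **system** consists of a probability vector $\lambda_v$ on $S$ for each vertex, and a function $\Phi_{uv}:S\times S\to\mathbb R$ for each edge, with $\Phi_{vu}(t,s)=\Phi_{uv}(s,t)$. The weights $\lambda_v$ play the role of external fields and may have zero entries. For a finite set $\Lambda$ and a configuration $\xi$ outside $\Lambda$, put
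$$\pi_\Lambda^\xi(\sigma)\propto\prod_{v\in\Lambda}\lambda_v(\sigma_v)\,\exp\Big\{\sum_{uv\text{ meets }\Lambda}\Phi_{uv}(\sigma_u,\sigma_v)\Big\},$$
where $\sigma=\xi$ off $\Lambda$. We write $\operatorname{osc}f=\max f-\min f$, and $\|\mu-\mu'\|_o$ for the total variation distance between the marginals at the vertex $o$.

**Definition 1.1.** *The **strength** of a system is the supremum over all edges $uv$ and all $s,s'\in S$ of*
$$\tfrac14\operatorname{osc}\big(\Phi_{uv}(s,\cdot)-\Phi_{uv}(s',\cdot)\big).$$
*The system is **anti-monotone** if $\Phi_{uv}(s,\cdot)-\Phi_{uv}(s',\cdot)$ is non-increasing whenever $s\ge s'$, and **monotone** if it is non-decreasing.*

The Ising interaction $Jst$ has strength $|J|$. Our notion of anti-monotonicity implies that of Häggström and Nelander, and the two agree for two-valued pair systems with positive weights.

A **lattice** is a graph on $\mathbb Z^d$, $d\ge2$, whose edge set is translation invariant, has finite degree $\Delta$, and contains the nearest-neighbour edges. The triangular and 8-neighbour lattices are non-bipartite examples. Distances on a lattice are taken in the supremum norm, $r$ is the length of the longest edge, and $\beta_c$ is the critical coupling of the Ising ferromagnet. A system **mixes exponentially** if there are $C,\gamma>0$ such that
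$$\|\pi_\Lambda^\xi-\pi_\Lambda^{\xi'}\|_o\le Ce^{-\gamma\operatorname{dist}(o,\{v:\,\xi_v\ne\xi'_v\})}\tag{1}$$
for all finite $\Lambda$, all $o\in\Lambda$ and all $\xi,\xi'$. This implies uniqueness of the Gibbs measure. A class of systems mixes **uniformly** if one pair $C,\gamma$ serves for all its members.

**Definition 1.2.** *Let $S_v$ be the support of $\lambda_v$. A system on a lattice is **Ising on** $W\subseteq\mathbb Z^d$ if there are functions $b_v:S_v\to\{-1,1\}$ and $\varphi_{vu}:S_v\to\mathbb R$ such that*

*(I1) for each edge $uv$ within $W$, we have $\Phi_{uv}(s,t)=\beta_cb_u(s)b_v(t)+\varphi_{uv}(s)+\varphi_{vu}(t)$ on $S_u\times S_v$;*

*(I2) for each $v\in W$ with all its neighbours in $W$, we have $\sum_{s\in S_v}b_v(s)\lambda_v(s)\exp\{\sum_{u\sim v}\varphi_{vu}(s)\}=0$.*

*If this holds with $W=\mathbb Z^d$, the system is a **disguised critical Ising model**.*

In such a model the signs $b_v(\sigma_v)$ form the critical zero-field ferromagnet, and the values are independent given the signs.

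**Theorem 1.3.** *For every non-bipartite lattice there is a $\beta^*>\beta_c$ such that the class of all anti-monotone systems of strength at most $\beta^*$, with arbitrary finite $S$ and arbitrary weights, mixes uniformly.*

For fixed $S$, give the set of systems the product topology. If $\mathcal K$ is a set of systems, let $\mathcal K_\eta$ consist of the systems obtained from a member of $\mathcal K$ by changing each entry of each $\lambda_v$ and $\Phi_{uv}$ by at most $\eta$.

**Theorem 1.4.** *Fix a lattice and a finite $S$. Let $\mathcal K$ be a compact, translation invariant set of systems of strength at most $\beta_c$. The following are equivalent.*

*(a) $\mathcal K$ contains no disguised critical Ising model.*

*(b) Every member of $\mathcal K$ mixes exponentially.*

*(c) $\mathcal K_\eta$ mixes uniformly for some $\eta>0$.*

The translates of a periodic system form a finite set $\mathcal K$, which gives the dichotomy stated in the abstract.

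**Theorem 1.5.** *For the systems in Theorem 1.3 and in Theorem 1.4(c), the algorithm of Section 5 returns an exact sample from $\pi_\Lambda^\xi$, for any $\xi$ and any set $\Lambda$ of $n\ge2$ sites, after $O(n\log n)$ expected updates of blocks of bounded size.*

**Example 1.1: The monotone and anti-monotone thresholds.** By moving one-site terms into the weights, any system of strength at most $\beta$ can be written with $|\Phi_{uv}|\le4\beta$. For fixed $S$ these systems form a compact set, so by Theorem 1.4 they all mix exponentially if $\beta<\beta_c$. The critical ferromagnet does not. Hence the threshold for the monotone class is exactly $\beta_c$. On a bipartite lattice the same holds for the anti-monotone class, by flipping one sublattice. Theorem 1.3 gives a converse to the isomorphism of Häggström and Nelander: *the two thresholds coincide only on bipartite lattices, and on all others the anti-monotone threshold is larger.*

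**Example 1.2: Frustrated Ising models.** Take couplings $|J_{uv}|\le\beta_c$ and arbitrary fields, and suppose that every box of some fixed side contains a cycle along which the product of the couplings is at most $0$. These systems form a compact set satisfying (a). Thus they mix uniformly, and still do after a small increase of all the strengths.

**Example 1.3: The antiferromagnet in a field.** On the cubic lattice, the antiferromagnet with $J=-\beta_c$ in a constant non-zero field violates (I2). It therefore mixes exponentially at, and slightly below, the zero-field critical temperature.

## 2. The comparison with the ferromagnet

### 2.1. The Ising ferromagnet

Let $V$ be a finite set of vertices. The Ising measure with couplings $J_{uv}\ge0$ and fields $x_v\ge0$ gives $\tau\in\{-1,1\}^V$ probability proportional to $\exp\{\sum J_{uv}\tau_u\tau_v+\sum x_v\tau_v\}$. Write $M_o\ge0$ for the mean of $\tau_o$, $M_o^v$ for its mean given $\tau_v=1$, and $\Gamma(o,v)$ for the covariance of $\tau_o$ and $\tau_v$. We use the FKG inequality freely. It also holds after conditioning on some of the spins.

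Let $\langle\cdot\rangle^+_{\Lambda,\beta}$ refer to constant coupling $\beta$, zero field and plus boundary condition. On a lattice, $\langle\tau_0\rangle^+_{[-\ell,\ell]^d,\beta}$ decays exponentially in $\ell$ when $\beta<\beta_c$ (AIZENMAN *et al.* 1987, DUMINIL-COPIN *et al.* 2019). It does not at $\beta_c$, since it bounds the two-point function at distances greater than $\ell$, and the critical two-point function is not summable (SIMON 1980, DUMINIL-COPIN and TASSION 2016).

**Lemma 2.1.** *Suppose that the couplings lie in $[\beta/2,2\beta]$ and the fields in $[0,2\beta\Delta]$. There is a $\kappa=\kappa(\beta,\Delta)\in(0,1)$ for which the following hold.*

*(a) $\Gamma(v,v)\ge\kappa$, and $\Gamma(o,v)\ge\kappa\,\Gamma(o,w)$ whenever $v\sim w$.*

*(b) If $U$ depends only on the spins in $A$ and $|U|\le\varepsilon\le1$, then reweighting the measure by $e^U$ changes $M_o$ by at most $4\varepsilon\sum_{w\in A}\Gamma(o,w)$.*

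*(c) Let $0<y\le x_v$, let $M_o^\circ$ be the mean of $\tau_o$ after $x_v$ is lowered by $y$, and put $\theta^*=\frac12(1-e^{-2y})(1+M_v)$. Then*
$$M_o=\theta^*M_o^v+(1-\theta^*)M_o^\circ,\qquad M_o^v-M_o^\circ\ge\tfrac12\Gamma(o,v).$$

**Proof.** (a) Given all other spins, the variance of $\tau_v$ is bounded below. So is the covariance of two adjacent spins $\tau_v,\tau_w$ given the rest. Their conditional means are increasing functions of the rest, so FKG gives $\Gamma(v,w)\ge\kappa$. Conditioning on $\tau_w$ alone and using FKG again,
$$\Gamma(o,v)\ge\Gamma(o,w)\Gamma(v,w)/\Gamma(w,w)\ge\kappa\,\Gamma(o,w).$$

(b) The change equals $\operatorname{Cov}(\tau_o,e^U)/\langle e^U\rangle$. Both functions $\sinh(\varepsilon)\sum_{w\in A}\tau_w\pm e^U$ are increasing. By FKG the change is therefore at most $e^\varepsilon\sinh(\varepsilon)\sum_{w\in A}\Gamma(o,w)$ in absolute value, and $e^\varepsilon\sinh\varepsilon\le4\varepsilon$.

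(c) The identity follows from $e^{y\tau_v}=e^{-y}+(e^y-e^{-y})\mathbf 1_{\{\tau_v=1\}}$. Also $M_o^v-M_o=\Gamma(o,v)/(1+M_v)\ge\frac12\Gamma(o,v)\ge0$, and the identity then shows that $M_o\ge M_o^\circ$. ∎

### 2.2. Splitting a pair of measures

For the rest of Section 2, fix $\beta>0$ and a graph with degrees at most $\Delta$. Let $0<\eta\le\beta/2$, and consider a system of strength at most $\bar\beta=\beta+\eta$.

A **state** $X$ consists of a finite vertex set $V$ and, for each $v\in V$, a non-zero function $\nu_v:S\to[0,\infty)$, a function $h_v:S\to\mathbb R$ and a number $x_v$. With $n(v)$ the number of neighbours of $v$ outside $V$, we require
$$\operatorname{osc}h_v\le4x_v\le4\bar\beta\,n(v),\qquad\text{and}\qquad\nu_v=\lambda_v\ \text{ if }n(v)=0 .$$
The size of $X$ is $|V|$. A state defines two probability measures on $S^V$,
$$\mu(\sigma)\propto\prod_{v\in V}\nu_v(\sigma_v)\exp\Big\{\sum_{uv\subseteq V}\Phi_{uv}(\sigma_u,\sigma_v)\Big\},\qquad\mu'(\sigma)\propto\mu(\sigma)e^{-\sum_vh_v(\sigma_v)},$$
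and we put $T_o(X)=\|\mu-\mu'\|_o$. There are two operations on states.

*Pinning.* For $v\in V$ and $s,s'\in S$, the state $X[v;s,s']$ has vertex set $V\setminus\{v\}$. At each neighbour $w$ of $v$ in $V$ we multiply $\nu_w$ by $e^{\Phi_{vw}(s,\cdot)}$, add $\Phi_{vw}(s,\cdot)-\Phi_{vw}(s',\cdot)$ to $h_w$, and add $\bar\beta$ to $x_w$. If $\nu_v(s)$ and $\nu_v(s')$ are positive, the new measures are $\mu(\cdot\mid\sigma_v=s)$ and $\mu'(\cdot\mid\sigma_v=s')$. By convention $T_v(X[v;s,s'])=1$.

*Splitting.* Let $0<y\le x_v$ and $h_v=g+\tilde g$, where $\operatorname{osc}g\le4y$ and $\operatorname{osc}\tilde g\le4(x_v-y)$. The **full** split is the one with $y=x_v$. Let $P,Q$ be the marginals of $\mu,\mu'$ at $v$, and write $t_+=\max(t,0)$. By the intermediate value theorem we can move a constant between $g$ and $\tilde g$ so that
$$\theta:=\sum_sP(s)\big(1-e^{-g(s)}\big)_+=\sum_sQ(s)\big(1-e^{g(s)}\big)_+ .\tag{2}$$
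If $\theta>0$, dividing the terms of these sums by $\theta$ gives probability vectors $\rho$ on $\{g>0\}$ and $\rho'$ on $\{g<0\}$. We write $\mathbf E$ for the average over $(s,s')$ with law $\rho\times\rho'$. Terms multiplied by $\theta$ are omitted if $\theta=0$. Let $X^\circ$ be the state in which $\nu_v,h_v,x_v$ are replaced by $\nu_ve^{-g_+},\ \tilde g,\ x_v-y$.

**Lemma 2.2.** *For every split at $v$ and every $o\in V$,*
$$T_o(X)\le\theta\,\mathbf E\,T_o(X[v;s,s'])+(1-\theta)T_o(X^\circ),\qquad\theta\le\tfrac12(1-e^{-2y})(1+T_v(X)).$$

**Proof.** The measures of $X^\circ$ are $\mu^\circ\propto\mu\,e^{-g(\sigma_v)_+}$ and $\mu'^\circ\propto\mu'e^{-(-g(\sigma_v))_+}$. Since $1=(1-e^{-t})_++e^{-t_+}$, we have
$$\mu=\theta\sum_s\rho(s)\mu(\cdot\mid\sigma_v=s)+(1-\theta)\mu^\circ ,$$
and the same formula with primes and the same $\theta$. The first claim follows by convexity.

For the second, assume $\theta>0$. Put $S^+=\{g>0\}$, $S^-=S\setminus S^+$, $a=\max g$ and $a'=-\min g$. Then $a,a'>0$ and $a+a'\le4y$. By (2),
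$$\theta\le P(S^+)(1-e^{-a}),\qquad\theta\le Q(S^-)(1-e^{-a'}).\tag{3}$$
Take the geometric mean of these bounds. The inequality of arithmetic and geometric means gives
$$\theta\le\frac{P(S^+)+Q(S^-)}2\big(1-e^{-(a+a')/2}\big)\le\frac{1+\|P-Q\|}2\,(1-e^{-2y}).\tag{4}$$
∎

### 2.3. From a local gap to a higher temperature

Suppose that each edge $e$ is given a **patch** $H_e$. This is a set of at most $N$ vertices which contains both ends of $e$ and induces a 2-connected subgraph. The **reference measure** of a state $X$ is the Ising measure on $V$ with fields $x_v$ and couplings
$$J_e=\begin{cases}\beta-\eta&\text{if }H_e\subseteq V,\\ \beta+\eta&\text{otherwise.}\end{cases}$$
We write $M_o(X)$, $M_o^v(X)$ and $\Gamma_X$ for its means and covariances, and define the **deficit**
$$D_o(X)=M_o(X)-T_o(X).$$
Our aim is to show that all deficits are non-negative.

The difficulty is that pinning a vertex $u$ breaks patches, and so raises some couplings. Let $Y=X[u;s,s']$, and let $F$ be the set of edges $e$ with $u\in H_e\subseteq V$. Its size is at most a constant $N'=N'(\Delta,N)$, and we assume from now on that $2\eta N'\le1$. The reference measure of $X$ conditioned on $\tau_u=1$ is that of $Y$ reweighted by $\exp\{-2\eta\sum_{vw\in F}\tau_v\tau_w\}$, where $\tau_u=1$. By Lemma 2.1(b), for $o\ne u$,
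$$M_o^u(X)\ge M_o(Y)-C_1\eta\max_w\Gamma_Y(o,w).\tag{5}$$
Here $C_1=16N'^2$, and $w$ runs over the ends other than $u$ of the edges in $F$. The maximum is at most $1$, and is $0$ if $F$ is empty.

We shall prove the following statement by induction on $n$. It is vacuous for $n=1$.

> $(\mathrm P_n)$ For every state $X$ of size at most $n$, all distinct $u,o\in V$ and all $s,s'\in S$, we have $T_o(X[u;s,s'])\le M_o^u(X)$.

**Lemma 2.3.** *Assume $(\mathrm P_n)$. Then all deficits of states of size at most $n$ are non-negative. For every split at $v$ of such a state $X$, with $\theta^*=\frac12(1-e^{-2y})(1+M_v(X))$, we have*
$$\theta^*-\theta\ge\tfrac12(1-e^{-2y})D_v(X),\tag{6}$$
$$D_o(X)\ge\tfrac12(\theta^*-\theta)\Gamma_X(o,v)+\theta\,\mathbf E\big(D_o(X[v;s,s'])-C_1\eta\big)_+ .\tag{7}$$
*The last term is omitted when $o=v$.*

**Proof.** Inequality (6) restates the second part of Lemma 2.2. If $D_o(X^\circ)\ge0$, the first part and Lemma 2.1(c) give
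$$D_o(X)\ge(\theta^*-\theta)\big(M_o^v(X)-M_o(X^\circ)\big)+\theta\,\mathbf E\big(M_o^v(X)-T_o(X[v;s,s'])\big).\tag{8}$$

We prove non-negativity by induction on the number of vertices with $x_v>0$. If there are none, then $\mu=\mu'$. Otherwise take the full split at such a vertex $v$, so that (8) holds for all $o$. For $o=v$, (8) and (6) give
$$D_v(X)\ge\tfrac12(1-e^{-2y})\big(1-M_v(X^\circ)\big)D_v(X).$$
The coefficient on the right lies in $[0,\frac12]$, so $D_v(X)\ge0$. Hence $\theta^*\ge\theta$, and (8) and $(\mathrm P_n)$ give $D_o(X)\ge0$ for all $o$.

Now (8) holds for every split. For $o\neq v$, the quantity under $\mathbf E$ is non-negative by $(\mathrm P_n)$, and is at least $D_o(X[v;s,s'])-C_1\eta$ by (5). Together with Lemma 2.1(c) this proves (7). ∎

For each small $\eta$, let $\mathcal C_\eta$ be a class of systems of strength at most $\beta+\eta$. We say that these classes have a **local gap** if there are $c_0,\eta_0>0$ with the following property.

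> Let $\eta\le\eta_0$, and let a system in $\mathcal C_\eta$ satisfy $(\mathrm P_n)$. If $X$ is a state of size at most $n+1$, $u\in H_e\subseteq V$ and $s,s'\in S$, then $D_z(X[u;s,s'])\ge c_0$ for some neighbour $z$ of $u$ in $H_e$.

**Proposition 2.4.** *If there is a local gap, then there is an $\eta>0$ such that every system in $\mathcal C_\eta$ satisfies*
$$\|\pi_\Lambda^\xi-\pi_\Lambda^{\xi'}\|_o\le\langle\tau_o\rangle^+_{\Lambda^-,\,\beta-\eta}\tag{9}$$
*for all finite $\Lambda$, all $\xi,\xi'$ and all $o\in\Lambda^-$. Here $\Lambda^-$ is the set of vertices at graph distance more than $N$ from the complement of $\Lambda$.*

**Proof.** Choose $\eta\le\eta_0$ so small that
$$C_1\eta\le\tfrac14(1-e^{-2\beta})c_0\kappa^N .$$
Assume $(\mathrm P_n)$. Let $X$ have size $n+1$, put $Y=X[u;s,s']$, and fix $o\ne u$. If the set $F$ in (5) is empty, Lemma 2.3 gives $T_o(Y)\le M_o(Y)=M_o^u(X)$.

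Otherwise let $w$ attain the maximum in (5), and let $e\in F$ have $w$ as an end. The local gap provides a neighbour $z$ of $u$ in $H_e$ with $D_z(Y)\ge c_0$. In $Y$ we have $x_z\ge\beta$. The set $H_e\setminus\{u\}$ is connected and contains $z$ and $w$. Apply (6) and (7) to the full split at $z$, and then Lemma 2.1(a) along a path from $z$ to $w$. This gives
$$D_o(Y)\ge\tfrac14(1-e^{-2\beta})c_0\,\Gamma_Y(o,z)\ge C_1\eta\,\Gamma_Y(o,w).$$
By (5), $T_o(Y)=M_o(Y)-D_o(Y)\le M_o^u(X)$. This proves $(\mathrm P_{n+1})$, so all deficits are non-negative.

The pair $\pi_\Lambda^\xi,\pi_\Lambda^{\xi'}$ comes from the state with $V=\Lambda$, $x_v=\bar\beta n(v)$ and
$$\nu_v=\lambda_v\,e^{\sum_u\Phi_{uv}(\xi_u,\cdot)},\qquad h_v=\sum_u\big(\Phi_{uv}(\xi_u,\cdot)-\Phi_{uv}(\xi'_u,\cdot)\big),$$
where $u$ runs over the neighbours of $v$ outside $\Lambda$. In its reference measure the fields vanish on $\Lambda^-$, and all edges meeting $\Lambda^-$ have coupling $\beta-\eta$. Conditioning the spins outside $\Lambda^-$ to be $1$ can only increase $M_o$, and (9) follows. ∎

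Call a class **closed under pinning** if replacing any of the weights $\lambda_v$ of a member by point masses gives another member.

**Corollary 2.5.** *Suppose in addition that $G$ is a lattice, $\beta=\beta_c$, and $\mathcal C_\eta$ is closed under pinning. Then $\mathcal C_\eta$ mixes uniformly.*

**Proof.** Let $\ell$ be the distance appearing in (1), and let $B$ be the box of radius $\ell-1$ around $o$. For $v\in B\setminus\Lambda$, replace $\lambda_v$ by the point mass at $\xi_v=\xi'_v$. Each of the two marginals in (1) is an average over $\zeta$ of the marginals at $o$ of the measures $\pi_B^\zeta$ of the new system. By (9), their distance is at most $\langle\tau_o\rangle^+_{B^-,\,\beta_c-\eta}$ once $\ell>Nr+1$. This decays exponentially in $\ell$. ∎

## 3. Anti-monotone systems on non-bipartite graphs

In an anti-monotone system a disagreement changes direction at every step. Around an odd cycle it therefore partly cancels itself, and this produces a local gap.

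**Theorem 3.1.** *Let $G$ have degrees at most $\Delta$, and suppose that each edge lies on an odd cycle of length at most $N$. For every $\beta>0$ there is an $\eta=\eta(\beta,\Delta,N)>0$ such that (9) holds for all anti-monotone systems on $G$ of strength at most $\beta+\eta$.*

**Proof.** Let $H_e$ be the vertex set of such a cycle through $e$. By Proposition 2.4, it suffices to find a local gap with constants depending only on $\beta,\Delta,N$. Define a decreasing sequence by
$$\delta_0=\kappa\beta,\qquad\delta_{k+1}=\tfrac14(1-e^{-2\beta})\min(\kappa^N,\delta_k),$$
and suppose that $C_1\eta\le\delta_N/2$.

Assume $(\mathrm P_n)$, and take $X,u,e,s,s'$ as in the definition of a local gap. Suppose that $s\ge s'$; the other case is symmetric. List the cycle as $u=w_0,w_1,\dots,w_m,z$, so that $m$ is odd and $z\sim u$. Call a state *of level $i$* if it arises from $X$ by pinning $w_0,\dots,w_i$ at pairs $(s_j,s_j')$ with $(-1)^j(s_j-s'_j)\ge0$. We show by downward induction that
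$$D_z(Y)\ge\delta_{m-i}\quad\text{for every state }Y\text{ of level }i.\tag{10}$$

At level $m$, the function $h_z$ is its value in $X$ plus one term for each pinned neighbour of $z$. Each such term has oscillation at most $4\bar\beta$. The term from $w_0$ is non-increasing and the term from $w_m$ is non-decreasing, so their sum also has oscillation at most $4\bar\beta$. We may therefore lower $x_z$ by $\bar\beta$ and still have a state. This leaves $T_z$ unchanged. It lowers $M_z$ by at least $\kappa\beta$, since $\partial M_z/\partial x_z=\Gamma(z,z)\ge\kappa$. The new deficit is non-negative by Lemma 2.3, so (10) holds for $i=m$.

Let $Y$ have level $i<m$. Split at $w=w_{i+1}$, with $y=\bar\beta$ and with $g$ equal, up to a constant, to the term $\Phi_{w_iw}(s_i,\cdot)-\Phi_{w_iw}(s_i',\cdot)$ of $h_w$. This function is non-increasing for even $i$ and non-decreasing for odd $i$. Since $\rho$ lives on $\{g>0\}$ and $\rho'$ on $\{g<0\}$, all the pinned states in (7) have level $i+1$. Lemma 2.1(a), applied along the rest of the cycle, gives $\Gamma_Y(z,w)\ge\kappa^N$. Hence
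$$D_z(Y)\ge\tfrac12(\theta^*-\theta)\kappa^N+\tfrac12\theta\,\delta_{m-i-1}\ge\tfrac12\theta^*\min(\kappa^N,\delta_{m-i-1})\ge\delta_{m-i}.$$
This proves (10). The case $i=0$ is a local gap with $c_0=\delta_N$. ∎

**Proof of Theorem 1.3.** Given an edge $e$, take a box containing $e$ and an odd cycle. The box is 2-connected. If $e$ is not on the cycle, Menger's theorem joins its ends to the cycle by two disjoint, possibly trivial, paths. One of the two arcs of the cycle completes these to an odd cycle through $e$. By translation invariance the lengths of these cycles can be bounded.

The proof of Theorem 3.1 thus gives a local gap at $\beta=\beta_c$. The class of anti-monotone systems is closed under pinning, so Corollary 2.5 applies, and we take $\beta^*=\beta_c+\eta$. ∎

## 4. Systems which are not disguised Ising models

In this section $G$ is a lattice, $S$ is fixed and $\beta=\beta_c$. Let $\mathcal K$ be as in Theorem 1.4, and assume (a). We first make this assumption local.

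**Lemma 4.1.** *There is an $R$ such that no member of $\mathcal K$ is Ising on a box of side $R$.*

**Proof.** Otherwise, by translation invariance, there are systems $\Psi_j\in\mathcal K$ which are Ising on $[-j,j]^d$. Extend their sign functions arbitrarily to $S$. Along a subsequence, $\Psi_j\to\Psi\in\mathcal K$ and each $b_v$ is eventually independent of $j$. Each support $S_v$ of $\Psi$ is eventually contained in the corresponding support of $\Psi_j$.

Fix $t_u\in S_u$ for each $u$. For large $j$, the function $\varphi_{vu}$ of $\Psi_j$ equals $\Phi_{vu}(\cdot,t_u)-\beta b_v(\cdot)b_u(t_u)$ up to an additive constant, and such constants do not affect (I2). So (I2) passes to the limit. So does (I1), which says that the rows of $\Phi_{uv}-\beta b_ub_v$ differ by constants. Thus $\Psi$ contradicts (a). ∎

Choose the patches $H_e$ in a translation covariant way as boxes of side $2(R+2r)$. For any $u\in H_e$, the set $H_e\setminus\{u\}$ then contains a box of side $R$ together with all its neighbours.

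**Lemma 4.2.** *The classes $\mathcal K_\eta$ have a local gap.*

**Proof.** Suppose not. We shall pass to a limit in which (3) and (4) are equalities, and read off (I1) and (I2).

*Step 1: The limit.* There are numbers $\eta_j\to0$, systems $\Psi_j\in\mathcal K_{\eta_j}$ satisfying $(\mathrm P_{n_j})$, and states $Y_j=X_j[u;s_j,s_j']$ of size at most $n_j$, such that $D_z(Y_j)\to0$ for a neighbour $z$ of $u$ in a patch $H$. After translating and taking a subsequence, $H,u,z$ do not depend on $j$. The vertex set of $Y_j$ contains $H'=H\setminus\{u\}$.

For $A\subseteq H'$ and a pair $\alpha=(\sigma,\sigma')$ of configurations on $A$, let $Y_j^\alpha$ be obtained from $Y_j$ by pinning each $w\in A$ at $(\sigma_w,\sigma'_w)$. Take a subsequence along which $\Psi_j\to\Psi\in\mathcal K$ and the following finitely many quantities converge.

- For $v\in H'$: the data $\nu_v,h_v,x_v$ of $Y_j$, normalized so that $\sum\nu_v=1$ and $\min h_v=0$. We keep these names for the limits, and let $S_v$ be the support of the limit $\nu_v$.
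- For each $\alpha$ and each $v\in H'\setminus A$: the two marginals of $Y_j^\alpha$ at $v$, and the numbers $M_v(Y_j^\alpha)$ and $D_v(Y_j^\alpha)$. Call the limits $P_v^\sigma$, $Q_v^{\sigma'}$, $m_v^A$ and $D_v(\alpha)$.

As the notation indicates, the first marginal does not depend on $\sigma'$, the second does not depend on $\sigma$, and the reference measure depends on neither. The interactions and the $h_v$ are uniformly bounded, so both marginals are within constant factors of $\nu_v$. Hence $P_v^\sigma$ and $Q_v^{\sigma'}$ have support exactly $S_v$.

From now on $\Phi$ and $\lambda$ refer to $\Psi$. The limiting data of $Y_j^\alpha$ at $v$ are
$$h_v^\alpha=h_v+\sum_{w\in A,\,w\sim v}\big(\Phi_{wv}(\sigma_w,\cdot)-\Phi_{wv}(\sigma'_w,\cdot)\big),\qquad x_v^A=x_v+\beta\,|\{w\in A:w\sim v\}|.$$
Call $v\in H'\setminus A$ *active* if it has a neighbour in $A\cup\{u\}$. In that case $x_v^A\ge\beta$.

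*Step 2: The case of equality.* Suppose that $D_o(\alpha)=0$, that $v$ is active, and that $v$ is joined to $o$ by a path in $H'\setminus A$, possibly with $v=o$. We claim that there is a function $b$ from $S_v$ onto $\{-1,1\}$ with these properties.

(i) $P_v^\sigma(b=1)=Q_v^{\sigma'}(b=-1)=\frac12(1+m_v^A)$, and $D_v(\alpha)=0$.

(ii) On $S_v$, up to additive constants, $h_v=2x_vb$, and $\Phi_{wv}(\sigma_w,\cdot)-\Phi_{wv}(\sigma'_w,\cdot)=2\beta b$ for each neighbour $w\in A$ of $v$.

(iii) If $v\ne o$, the deficit at $o$ remains $0$ when $\alpha$ is extended to $v$ by any pair $(s,s')$ with $b(s)=1$ and $b(s')=-1$.

Take the full split of $Y_j^\alpha$ at $v$. By Lemma 2.1(a) the covariance in (7) is at least $\kappa^N$, so $\theta_j^*-\theta_j\to0$. With $y=x_v^A$, this means that
$$\theta_j\to\theta:=\tfrac12(1-e^{-2y})(1+m_v^A)>0 .$$
In particular the functions $g_j$ eventually take both signs, and so are bounded. Let $g$ be a subsequential limit. It equals $h_v^\alpha$ plus a constant, and (2) holds for $g$, $P=P_v^\sigma$ and $Q=Q_v^{\sigma'}$.

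Since deficits are non-negative, $\|P-Q\|\le m_v^A$. So every inequality used in (3) and (4) is an equality. This forces $a=a'=2y$, $\|P-Q\|=m_v^A$ and $P(S^+)=Q(S^-)=\frac12(1+m_v^A)$. Equality in (3) gives $g=\pm2y$ on $S^\pm\cap S_v$. Define $b$ by $g=2yb$ on $S_v$. Then (i) holds.

If $b(t)=1$ and $b(t')=-1$, then $h_v^\alpha(t)-h_v^\alpha(t')=4x_v^A$. This is the sum of the bounds $4x_v$ and $4\beta$ on the oscillations of the summands of $h_v^\alpha$. Each summand therefore attains its bound between every such $t$ and $t'$, which proves (ii).

Finally, for $s,s'$ as in (iii), the products $\theta_j\rho_j(s)\rho'_j(s')$ have a positive limit along the subsequence. The last term of (7) then gives (iii).

*Step 3: The interactions.* We use the following theorem of LEMPEL *et al.* (1967). If $uz$ is an edge of a finite 2-connected graph, its vertices can be listed as $u=v_0,v_1,\dots,v_k=z$ so that each $v_i$ with $0<i<k$ has both an earlier and a later neighbour. List $H$ in this way, and put $A_i=\{v_1,\dots,v_{i-1}\}$. For $1\le i\le k$, the vertex $v_i$ is active for $A_i$ and is joined to $z$ in $H'\setminus A_i$.

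We construct functions $b_{v_1},b_{v_2},\dots$ in turn. Call $\alpha$ *aligned* if $b_w(\sigma_w)=1$ and $b_w(\sigma'_w)=-1$ for all $w\in A$. We show inductively that every aligned $\alpha$ on $A_i$ has $D_z(\alpha)=0$, and that the function $b$ given by Step 2 at $v=v_i$ is the same for all of them. This function is then $b_{v_i}$.

The first assertion is our assumption when $i=1$, and follows from (iii) when $i>1$. For the second, the aligned pairs form a product set, so it suffices to compare two that differ in one entry. Suppose that $\sigma_w$ is changed to $\tilde\sigma_w$, and let $b,\tilde b$ be the resulting functions. If $w$ is not adjacent to $v$, then (ii) gives $b=\tilde b$. If it is adjacent, then (ii) gives
$$\Phi_{wv}(\sigma_w,\cdot)-\Phi_{wv}(\tilde\sigma_w,\cdot)=2\beta(b-\tilde b)+\text{const}\quad\text{on }S_v .$$
The left side has oscillation at most $4\beta$. So $b-\tilde b$ cannot take both values $2$ and $-2$, and one of the sets $\{b=-1\}$, $\{\tilde b=-1\}$ contains the other. By (i) they have the same probability under $Q_v^{\sigma'}$, which has support $S_v$. Hence $b=\tilde b$. A change in $\sigma'_w$ is handled in the same way, using $P_v^\sigma$.

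Now let $wv$ be an edge within $H'$, with $w$ listed before $v$. By (ii), two rows of the matrix $\Phi_{wv}-\beta b_wb_v$ on $S_w\times S_v$ differ by a constant whenever they carry opposite signs $b_w$. Both signs occur, so all rows differ by constants. Thus (I1) holds within $H'$, on the sets $S_v$.

*Step 4: The fields.* Let $W$ be a box of side $R$ which lies in $H'$ together with all its neighbours. For $w\in W$, the definition of a state gives $\nu_w=\lambda_w$ and $x_w=0$. Write $w=v_i$, and take an aligned $\alpha$ on $A=A_i$. By Step 3 and (i), $D_w(\alpha)=0$.

Suppose that $w$ has a neighbour outside $A$. As $H\setminus\{w\}$ is connected, it contains a shortest path from $A\cup\{u\}$ to such a neighbour. The second vertex $v$ of this path is active, and is joined to $w$ in $H'\setminus A$. So Step 2 applies with $o=w$.

The resulting function $b$ is $b_v$. If $v$ has a neighbour in $A$, this follows from (ii) and (I1). If not, then $v\sim u$ and $x_v>0$, and both $2x_vb$ and $2x_vb_v$ equal $h_v$ up to constants. By (iii), we can extend $\alpha$ to $v$ so that it stays aligned and $D_w(\alpha)=0$.

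Repeat this until all $\Delta$ neighbours of $w$ lie in $A$. Then $m_w^A=\tanh(\beta\Delta)$, and
$$P_w^\sigma(s)\propto\lambda_w(s)\exp\Big\{\sum_{v\sim w}\varphi_{wv}(s)\Big\}\,e^{\beta\Delta b_w(s)} .$$
Step 2 with $v=o=w$ gives $P_w^\sigma(b_w=1)/P_w^\sigma(b_w=-1)=e^{2\beta\Delta}$, which is (I2) at $w$.

Hence $\Psi$ is Ising on $W$, contradicting Lemma 4.1. ∎

**Proof of Theorem 1.4.** Assume (a). Add to $\mathcal K$ all systems obtained from its members by replacing some of the weights by point masses. The enlarged set is translation invariant. It is compact, being a continuous image of $\mathcal K\times(S\cup\{*\})^{\mathbb Z^d}$. It still satisfies (a), because (I2) fails at a point mass. Its neighbourhoods $\mathcal K_\eta$ are closed under pinning and have strength at most $\beta_c+\eta$. So (c) follows from Lemma 4.2 and Corollary 2.5.

Clearly (c) implies (b). Finally, in a disguised critical Ising model, take boundary conditions $\xi$ and $\xi'$ with all signs $1$ and all signs $-1$, respectively. Then $\|\pi_\Lambda^\xi-\pi_\Lambda^{\xi'}\|_o\ge\langle\tau_o\rangle^+_{\Lambda,\beta_c}$, which does not decay exponentially. So (b) implies (a). ∎

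## 5. The algorithm

The passage from (1) to exact sampling follows known lines. We combine the block argument of DYER *et al.* (2004) with a bounding chain in the sense of HUBER (2004); compare also SPINKA (2020) and FENG *et al.* (2022). The proof is included because our weights have no lower bound.

### 5.1. Block updates

Consider a system on a lattice with strength at most $K$, and suppose that it satisfies (1).

**Lemma 5.1.** *There is a constant $C'$, depending only on $C,\gamma,K$ and the lattice, with the following property. Let $B$ be finite, let $\zeta,\zeta'$ differ only on a finite set $Z$ outside $B$, and let $W\subseteq B$ be at distance more than $\ell\ge r$ from $Z$. Then for all $\omega\in S^W$,*
$$\pi_B^{\zeta'}(\sigma_W=\omega)\ge(1-|Z|C'e^{-\gamma\ell})\,\pi_B^\zeta(\sigma_W=\omega).$$

**Proof.** By changing one site at a time we may assume that $Z=\{y\}$. We may also assume that $\pi_B^\zeta(\sigma_W=\omega)>0$. We have $\pi_B^{\zeta'}\propto f\pi_B^\zeta$, where $f$ depends only on the neighbours of $y$ and $1\le f\le e^{4K\Delta}$. The ratio of the two probabilities is $\pi_B^\zeta(f\mid\sigma_W=\omega)/\pi_B^\zeta(f)$.

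For two values of $\sigma_W$, reveal the neighbours of $y$ in $B$ one at a time. By (1), their joint conditional laws are within $\Delta Ce^{-\gamma(\ell-r)}$ in total variation. The ratio is therefore within $e^{4K\Delta}\Delta Ce^{-\gamma(\ell-r)}$ of $1$. ∎

Fix $\Lambda$ and $\xi$, a large integer $L$, and $\ell=\lceil(d/\gamma)\log L\rceil$. We follow all configurations on $\Lambda$ at once. To do so we record a set $U$ of unknown sites, and the values which all configurations share on $\Lambda\setminus U$. One **update** runs as follows.

1. Choose uniformly one of the boxes of side $L$ that meet $\Lambda$, and let $B$ be its intersection with $\Lambda$. Let $Z$ be the set of sites in $U\setminus B$ adjacent to $B$. Let $W$ consist of the sites of $B$ at distance more than $\ell$ from $Z$.
2. Compute $q(\omega)=\min_\zeta\pi_B^\zeta(\sigma_W=\omega)$, where $\zeta$ runs over the boundary conditions compatible with $\xi$ and the known values.
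3. With probability $q(\omega)$, give $W$ the value $\omega$ for every $\zeta$, and replace $U$ by $(U\cup B)\setminus W$. With the remaining probability, draw the value on $W$ for each $\zeta$ in proportion to $\pi_B^\zeta(\sigma_W=\cdot)-q$, and replace $U$ by $U\cup B$.
4. For each $\zeta$, fill in $B\setminus W$ from its conditional distribution.

Only the values of $\zeta$ on $Z$ need to be varied, so the outcome is a table of bounded size. Each single configuration is resampled on $B$ from the correct conditional distribution. For fixed $S$, an update takes a bounded number of operations with real numbers and uniform random variables.

### 5.2. Coupling-from-the-past

A **round** starts with $U=\Lambda$ and makes $\lceil2n\log(2n)\rceil$ updates. Its tables define a random map $F:S^\Lambda\to S^\Lambda$ which preserves $\pi_\Lambda^\xi$. The round *succeeds* if it ends with $U=\emptyset$, in which case $F$ is constant. The algorithm is shown in Figure 1.

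```
T ← 0
repeat
    T ← T + 1
    run an independent round and store its map F_T
until the round succeeds
σ ← the constant value of F_T
for t = T − 1 down to 1
    σ ← F_t(σ)
return σ
```

Figure 1: Pseudocode for the block algorithm.

**Proof of Theorem 1.5.** By Lemma 5.1, $\sum_\omega q(\omega)\ge1-|Z|C'e^{-\gamma\ell}$. Given $B$, the expected number of unknown sites in $B$ after the update is therefore at most
$$|Z|\big((2\ell+1)^d+L^dC'e^{-\gamma\ell}\big)\le|Z|\big((2\ell+1)^d+C'\big).$$
At most $nL^d$ boxes meet $\Lambda$. Each unknown site lies in exactly $L^d$ of them, and belongs to $Z$ for at most $(L+2r)^d-L^d$ of them. Choose $L$ so large that $\ell\ge r$ and
$$\big((L+2r)^d-L^d\big)\big((2\ell+1)^d+C'\big)\le L^d/2 .$$
Each update then multiplies the expected size of $U$ by at most $1-1/(2n)$. So a round succeeds with probability at least $\frac12$, and the expected number of rounds is at most $2$.

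Let $\sigma^*$ have law $\pi_\Lambda^\xi$ and be independent of the rounds. For each $m$, the configuration $F_1\circ\dots\circ F_m(\sigma^*)$ has law $\pi_\Lambda^\xi$, and it equals the output on the event $\{T\le m\}$. Letting $m\to\infty$ shows that the output has law $\pi_\Lambda^\xi$. ∎

### 5.3. Concluding remarks

The results require pair interactions of finite strength, so they do not cover the hard-core and random-cluster models. Nor do they bound the running time of the single-site algorithm of Häggström and Nelander. They show that any slowdown of that algorithm at strengths up to $\beta^*$ can be removed by changing the coupling and updating blocks.

The gain $\beta^*-\beta_c$ can be computed from Section 3, but it is small. The gain in Theorem 1.4 comes from compactness and is not explicit. On the triangular lattice, pinning one of the three sublattices and cancelling the induced fields leaves the zero-field antiferromagnet on the hexagonal lattice. The anti-monotone threshold of the triangular lattice thus lies in $\big(\frac14\log3,\ \frac12\log(2+\sqrt3)\big]$. We do not know its value.
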